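\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Sd}{S^{d-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title[Depth Separation for Classification]
{Depth Separation for Classification with Unrestricted Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

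\begin{document}

\begin{abstract}
We prove an exponential separation between depth-2 and depth-3 ReLU networks
used as classifiers, with no assumption on the weights of the shallow network.
We give one radial labeling of $\R^d$ that a depth-3 network of polynomial size
predicts almost perfectly, but on which no depth-2 network of width $d^{cd}$
improves on the zero function by more than a factor $1-5/d$. This holds for
every nonnegative convex loss, including the logistic and hinge losses, and
under every isotropic log-concave distribution, including the Gaussian. We also
show that $2d$ concentric shells with alternating labels cannot be separated by
the sign of a depth-2 ReLU network of subexponential width. The proof combines
a hinge-loss version of Forster's sign-rank theorem with a growth estimate for
ReLU networks that is uniform in their parameters.
\end{abstract}
\maketitle

\section{Introduction}

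A neural network used as a classifier is judged by the sign of its output, and
it is usually trained on a convex surrogate such as the logistic loss. Neither
criterion penalizes an output that is very large and has the correct sign. A
network can therefore classify well while being far from the labels in every
norm. This paper asks whether, given this freedom, a second hidden layer still
saves exponentially many neurons.

For regression the answer is well established. Eldan and Shamir~\cite{ES} and
Venturi, Jelassi, Ozuch, and Bruna~\cite{VJOB} separated depths 2 and 3 in $L^2$
under heavy-tailed measures. Assuming bounds on the weights, Daniely~\cite{Dan}
did so on a product of spheres, and Safran, Reichman, and Valiant~\cite{SRV} did
so for a Lipschitz target on the unit ball. Bortolotto, Ganacim, and
Oliveira~\cite{BGO}, whose paper is our starting point, argued for Gaussian
inputs and radial targets as the natural setting. They showed that
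$\sin(4\pi\sqrt d\,\norm{x}^2)$ requires $\Omega(2^{d/4}/M)$ ridge functions of
norm at most $M$. Zhu and Ren~\cite{ZR} recently proved separations with
unrestricted weights under certain product measures, and they cite a research
note that removes the restriction of~\cite{BGO} for radial targets.
Safran~\cite{Saf} separated all adjacent depths on domains of exponential radius.

All of these theorems concern squared error, and a lower bound for squared error
does not imply one for classification. For instance, the indicator of a ball is
hard for depth 2 in $L^2$~\cite{SS}, although the ball is cut out by the sign of
$1-\sum_i x_i^2$, a sum of $d$ univariate functions. Less is known about
classification. Telgarsky's separation~\cite{Tel} needs growing depth. The
depth-2 bounds of Martens, Chattopadhyay, Pitassi, and Zemel~\cite{MCPZ} and of
Malach and Shalev-Shwartz~\cite{MS} assume bounded weights. Sign-rank arguments
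on the Boolean cube~\cite{For,FKL,MB} allow arbitrary output weights but
restrict the first layer.

\medskip

Here we obtain an exponential separation for classification in which both layers
are unrestricted. It holds for the Gaussian measure, and the same target works
for every isotropic log-concave measure and every nonnegative convex loss.

Throughout, $d\ge2$ and $\sigma(t)=t_+=\max(t,0)$. A depth-2 network of width
$r\ge1$ is a function
\begin{equation}\label{eq:net}
  \cN(x)=\ell_0(x)+\sum_{j=1}^r a_j\,\sigma(\ell_j(x)),
  \qquad \ell_j(x)=\ip{v_j}{x}-b_j,\quad v_j\in\Sd,
\end{equation}
where $\ell_0$ is affine and $a_j,b_j$ are arbitrary reals. We call
$H_j=\{\ell_j=0\}$ the hyperplane of the $j$th unit. A depth-3 network has two
hidden ReLU layers and a linear output. A sum of $r$ ridge functions is a
function $\sum_{j\le r}g_j(\ip{v_j}{x})$ with $v_j\in\Sd$ and $g_j$ measurable.
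The \emph{hinge risk} of $S$ on a labeled example
$(X,Y)\in\R^d\times\{\pm1\}$ is $\E(1-YS(X))_+$, so the zero function has
risk~$1$.

We write $B(y,\rho)$ for a closed Euclidean ball, $U$ for a uniform point of
$B(0,1)$ independent of everything else, and $\gamma,\gamma^d$ for the standard
Gaussian measures on $\R,\R^d$. The norm of a matrix is its spectral norm, and
$\poly(\cdot)$ denotes a quantity bounded by a universal polynomial in its
arguments.

Our general lower bound applies when the labels on a slightly blurred sumset
form a matrix of small norm.

\begin{theorem}\label{thm:general}
There is a universal constant $c>0$ with the following property. Let $m\ge2$ and
let $A\in\{\pm1\}^{m\times m}$ satisfy $\norm A\le\beta m$. Let
$p_1,\dots,p_m,q_1,\dots,q_m\in\R^d$ satisfy $\norm{p_a+q_b}\le1$ for all $a,b$,
and let $0<\delta,\epsilon\le1$. For a uniformly random pair $(a,b)$, set
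\[
  X=p_a+q_b+\delta U,\qquad Y=A_{ab}.
\]
\begin{enumerate}
\item[\textup{(i)}] If a depth-2 network of width $r$ has hinge risk at most
$1-\epsilon$, then
\[
  r\ge\frac{\delta\epsilon}{d\log(2m)}\,\beta^{-c}.
\]
\item[\textup{(ii)}] Let $M\ge3$. If a sum of $r$ ridge functions with
$\int_{-2}^2|g_j|\le M$ has hinge risk at most $1-\epsilon$, then the same lower
bound holds for $r\log M$.
\end{enumerate}
\end{theorem}

For example, inner product modulo 2 on the Boolean cube requires width
$2^{\Omega(d)}$ once the inputs are perturbed by noise of radius $2^{-c'd}$, for
a small constant $c'>0$. Without the noise, this would be an exponential lower
bound for depth-2 threshold circuits with arbitrary weights, which to our
knowledge is still open; see the discussion in~\cite{VS}.

We apply Theorem~\ref{thm:general} to the radial labelings
\[
  F_\lambda(x)=\sign\sin(\lambda\norm x^2),
\]
with $\sign0=1$. Recall that a distribution is isotropic if it has mean zero and
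identity covariance.

\begin{theorem}\label{thm:sep}
Let $F=F_\lambda$ with $\lambda=d^{13}$. There are universal constants $c>0$ and
$d_0$ such that the following holds whenever $d\ge d_0$ and $X$ has an isotropic
log-concave distribution on $\R^d$.
\begin{enumerate}
\item[\textup{(i)}] For every depth-2 network $\cN$ of width at most $d^{cd}$
and every convex $\phi\colon\R\to[0,\infty)$,
\[
  \E\,\phi\bigl(F(X)\cN(X)\bigr)\ge\Bigl(1-\frac5d\Bigr)\phi(0).
\]
\item[\textup{(ii)}] Every sum of at most $d^{cd}$ ridge functions with
$\norm{g_j}_{L^2(\gamma)}\le\exp(d^{cd})$ has hinge risk at least $1-5/d$ on
$(X,F(X))$.
\item[\textup{(iii)}] For every $0<\epsilon\le1$ there is a depth-3 network
$\cN$ with values in $[-1,1]$, whose width and parameters are
$\poly(d,1/\epsilon)$, such that $\Pr(\cN(X)\ne F(X))\le\epsilon$.
\end{enumerate}
\end{theorem}

Multiplying the network in (iii) by $T>0$ gives risk at most
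$\phi(T)+\epsilon\phi(-T)$ for a nonincreasing loss. Thus depth 3 drives the
logistic and hinge risks to zero, while depth 2 barely improves on the zero
function. Part (ii) covers arbitrary activations under a doubly exponential
bound. We have not optimized the exponent $13$. Under the Gaussian measure, the
frequency $4\pi\sqrt d$ of~\cite{BGO} already gives an exponential bound
(Remark~\ref{rem:bgo}).

The next consequence of Theorem~\ref{thm:general} involves neither a loss nor a
distribution.

\begin{corollary}\label{cor:shells}
Let $E_\pm=\{x\in B(0,1):\pm\sin(2\pi d\norm x^2)\ge1/2\}$. A depth-3 network
with width and parameters $\poly(d)$ equals $\pm1$ on $E_\pm$. Every depth-2
network that is positive on $E_+$ and negative on $E_-$ has width
$2^{\Omega(d)}$.
\end{corollary}

These results exclude perfect classification and any substantial progress on a
convex loss. We do not prove that the misclassification probability of depth 2
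stays bounded away from zero, and we leave that question open.

The proof of Theorem~\ref{thm:general} has three steps. First, we extend
Forster's sign-rank bound~\cite{For} to the hinge loss. By duality, this gives a
reweighting of the points $p_a+q_b$ under which the labels are orthogonal to a
prescribed space of low-rank matrices. Second, after Gaussian smoothing, a sum
of ridge functions is within relative error $e^{-\Gamma}$ of a matrix whose rank
is polynomial in $\Gamma$. These two steps prove (ii). They do not prove (i),
because a ReLU network can be arbitrarily larger in one region than in another.
The third step shows that, in any sufficiently long chain of expanding sets,
there is one step across which the network grows by a factor bounded
independently of its weights. We cut off the reweighted measure at that step.

Sections~\ref{sec:forster}, \ref{sec:smooth}, and~\ref{sec:growth} carry out the
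three steps, and Section~\ref{sec:lower} combines them. In
Section~\ref{sec:sep} we place sumsets inside the radial labeling and deduce
Theorem~\ref{thm:sep} and Corollary~\ref{cor:shells}.

\section{Hinge Loss of Low-Rank Matrices}\label{sec:forster}

In this section $A\in\{\pm1\}^{m\times m}$ satisfies $\norm A\le\beta m$, and
$\E$ averages over uniform indices $a,b$. Forster proved that a matrix with the
same signs as $A$ has rank at least $1/\beta$. His argument rescales rows and
columns, which can magnify the entries of the wrong sign if there are any. We
use a rescaling that only shrinks entries. It comes from a regularized form of
the usual variational approach to radial isotropic position (cf.~\cite{Bar}).

\begin{lemma}\label{lem:balance}
Every real $m\times m$ matrix of rank $R\ge1$ can be written as
$(\ip{y_a}{z_b})_{a,b}$ with $y_a,z_b\in\R^R$ and
\[
  \E\frac{y_ay_a^\top}{1+\norm{y_a}^2}=\E\frac{z_bz_b^\top}{1+\norm{z_b}^2}.
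\]
\end{lemma}

\begin{proof}
Start with any factorization in $\R^R$. Both families of vectors span $\R^R$, so
\[
  T\longmapsto\E\log(1+\norm{Ty_a}^2)+\E\log(1+\norm{T^{-\top}z_b}^2)
\]
tends to infinity when $\norm T$ or $\norm{T^{-1}}$ does. It therefore has a
minimizer among invertible matrices. After replacing $y_a,z_b$ by
$Ty_a,T^{-\top}z_b$, the minimizer is the identity. The vanishing of the
derivative there is the stated equation.
\end{proof}

\begin{proposition}\label{prop:forster}
Every real $m\times m$ matrix $Z$ of rank at most $R$ satisfies
\[
  \E(1-A_{ab}Z_{ab})_+\ge1-6\sqrt{R\beta}.
\]
\end{proposition}

\begin{proof}
Denote the left side by $L$. We may assume that $Z\ne0$ and $L\le1$. Apply
Lemma~\ref{lem:balance} to $\beta Z$, and set
\[
  u_a=\frac{y_a}{\sqrt{1+\norm{y_a}^2}},\qquad
  u_b'=\frac{z_b}{\sqrt{1+\norm{z_b}^2}},\qquad G_{ab}=\ip{u_a}{u_b'}.
\]
Then $|G_{ab}|\le1$ and $G_{ab}=\beta\omega_{ab}Z_{ab}$, where
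$\omega_{ab}=(1-\norm{u_a}^2)^{1/2}(1-\norm{u_b'}^2)^{1/2}\le1$. Let
$\Sigma=\E u_au_a^\top=\E u_b'u_b'^{\top}$ and $\tau=\tr\Sigma\le1$. Applying
the norm bound on $A$ to each coordinate and then Cauchy--Schwarz gives
$|\E A_{ab}G_{ab}|\le\beta\tau$. Hence
\[
  \frac{\tau^2}R\le\tr\Sigma^2=\E G_{ab}^2\le\E|G_{ab}|
  =\E A_{ab}G_{ab}+2\E(-A_{ab}G_{ab})_+\le\beta\tau+2\beta L\le3\beta.
\]
On the other hand, $\E\omega_{ab}\ge(1-\tau)^2$, so
\[
  L\ge\E\,\omega_{ab}(1-A_{ab}Z_{ab})\ge(1-\tau)^2-\tau
  \ge1-3\sqrt{3R\beta}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:weights}
Let $\mathcal V$ be a linear space of $m\times m$ matrices of rank at most $R$.
There are weights $w_{ab}\in[0,1]$ such that $\E w_{ab}\ge1-6\sqrt{R\beta}$ and
$\E w_{ab}A_{ab}Z_{ab}=0$ for all $Z\in\mathcal V$.
\end{corollary}

\begin{proof}
By the minimax theorem,
\[
  \inf_{Z\in\mathcal V}\E(1-A_{ab}Z_{ab})_+
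  =\max_{w\in[0,1]^{m\times m}}\ \inf_{Z\in\mathcal V}
  \E\,w_{ab}(1-A_{ab}Z_{ab}).
\]
The inner infimum is $\E w_{ab}$ if $w$ satisfies the orthogonality condition,
and $-\infty$ otherwise. Now apply Proposition~\ref{prop:forster}.
\end{proof}

\section{Gaussian Smoothing of Ridge Functions}\label{sec:smooth}

Fix $v_1,\dots,v_r\in\Sd$. Let $\cG$ be the linear span of the functions
\[
  x\longmapsto\ell(x)\,g(\ip{v_j}x),\qquad
  \ell\text{ affine},\quad (1+|t|)g(t)\in L^1(\gamma),\quad 1\le j\le r.
\]
Let $\cP_N\subset\cG$ be the span of those for which $g$ is a polynomial of
degree at most $N$. This space is invariant under translations, and its
dimension is at most
\begin{equation}\label{eq:R}
  R=r(d+1)(N+1).
\end{equation}
For $P\in\cP_N$, each column of the matrix $(P(p_a+q_b))_{a,b}$ lists the values
of an element of $\cP_N$ at $p_1,\dots,p_m$. The matrix therefore has rank at
most $R$.

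From now on $\norm f_1=\norm f_{L^1(\gamma^d)}$, and $\varphi_s$ is the density
of $N(0,s^2I_d)$. The next estimate depends only on the norm of $f$, and not on
the norms of its summands.

\begin{lemma}\label{lem:smooth}
For $f\in\cG$, $0<s\le1/2$, and $N\ge1$, there is $P\in\cP_N$ such that
\[
  \sup_{B(0,1)}|f*\varphi_s-P|\le2^{-N}e^{3d/s^2}\norm f_1.
\]
\end{lemma}

\begin{proof}
For $z\in\mathbb C^d$ and $y\in\R^d$, the inequality
$\norm{y-\operatorname{Re}z}^2\ge\norm y^2/2-\norm{\operatorname{Re}z}^2$ shows
that the entire extension of $\varphi_s$ satisfies
\[
  |\varphi_s(z-y)|\le(2\pi s^2)^{-d/2}e^{\norm z^2/(2s^2)}e^{-\norm y^2/2}.
\]
Thus $f*\varphi_s$ is entire, and for $\norm z\le2$ it is bounded by
$s^{-d}e^{2/s^2}\norm f_1\le e^{3d/s^2}\norm f_1$. Let $P$ be its Taylor
polynomial of degree $N$ at the origin. Cauchy's estimates for
$\zeta\mapsto(f*\varphi_s)(\zeta x)$ on $|\zeta|\le2$ give the error bound.

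Finally, convolving $\ell(x)g(\ip{v_j}x)$ with $\varphi_s$ gives a function
$\ell(x)\tilde g(\ip{v_j}x)+\hat g(\ip{v_j}x)$ with $\tilde g,\hat g$ entire.
Its Taylor polynomial lies in $\cP_N$, so $P\in\cP_N$.
\end{proof}

\section{Growth of ReLU Networks}\label{sec:growth}

We now prove estimates for networks of the form \eqref{eq:net} with constants
that do not depend on the parameters. We begin with networks whose hyperplanes
all pass near one point. The proof uses the classical fact that a product of
difference operators annihilates a sum of ridge functions (see~\cite{Pin}).

\begin{lemma}\label{lem:ball}
Let $\norm y\le2$ and $0<\rho\le1$. Let $f$ be affine, or a depth-2 network of
width at most $r$ all of whose hyperplanes meet $B(y,\rho/2)$. Then
\[
  \norm f_1\le(2/\rho)^{\poly(r,d)}\int_{B(y,\rho)}|f|\,dx.
\]
\end{lemma}

\begin{proof}
Put $\alpha=1/(8(r+2))$, $\kappa=\alpha/8$, and $K_0=1+2^{r+2}(3/\kappa)^d$. We
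claim that, for every $t\ge\rho$,
\begin{equation}\label{eq:doubling}
  \int_{B(y,(1+\kappa)t)}|f|\le K_0\int_{B(y,t)}|f|.
\end{equation}
To prove this, translate and dilate so that $y=0$ and $t=1$. Then $|b_j|\le1/2$
for all $j$.

Fix $e\in\Sd$. A unit with $|\ip{v_j}e|\ge3/4$ is affine on $B(e,1/4)$. To each
remaining unit associate the vector $u=-\alpha(e-\ip e{v_j}v_j)$, which is
orthogonal to $v_j$. Add two copies of $-\alpha e$ to this list. We obtain
vectors $u_1,\dots,u_n$ with $n\le r+2$, $\norm{u_i}\le\alpha$, and
$\ip{u_i}e\le-7\alpha/16$. For nonempty $T\subset\{1,\dots,n\}$, the sum
$u_T=\sum_{i\in T}u_i$ satisfies $\norm{u_T}\le1/8$ and
\[
  \norm{e+u_T}^2\le1-\tfrac78\alpha|T|+\alpha^2|T|^2\le1-\tfrac34\alpha.
\]
Hence $B(e+u_T,2\kappa)\subset B(0,1)\cap B(e,1/4)$.

Each remaining unit is annihilated by the difference operator in its associated
direction, and the two extra differences annihilate affine functions. Therefore
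\[
  f(x)=-\sum_{T\ne\emptyset}(-1)^{|T|}f(x+u_T),\qquad x\in B(e,2\kappa),
\]
and so $\int_{B(e,2\kappa)}|f|\le2^{r+2}\int_{B(0,1)}|f|$. Letting $e$ range over
a $\kappa$-net of $\Sd$ of size at most $(3/\kappa)^d$ proves
\eqref{eq:doubling}.

Iterating, we get $\int_{B(y,t)}|f|\le K_0(t/\rho)^p\int_{B(y,\rho)}|f|$ for
$t\ge\rho$, where $p=\log K_0/\log(1+\kappa)=\poly(r,d)$. The lemma follows from
$\norm f_1\le\sum_{k\ge0}e^{-k^2/2}\int_{B(y,k+3)}|f|$.
\end{proof}

Next we allow arbitrary hyperplanes, provided that the network is controlled
near one point of each. Units with nearly equal hyperplanes may cancel, so we
estimate them in groups. The same difficulty is treated by a different method
in~\cite{ZR}.

\begin{lemma}\label{lem:clusters}
Let $f$ be a depth-2 network of width at most $r$, and let $0<h\le1$. Suppose
that each hyperplane $H_j$ contains a point $y_j$ such that
$B(y_j,h)\subset B(0,2)$ and
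\[
  \min_{\ell\ \mathrm{affine}}\int_{B(y_j,h)}|f-\ell|\,dx\le D.
\]
Then $\norm{f-\ell}_1\le e^{\poly(r,d,1/h)}D$ for some affine $\ell$.
\end{lemma}

\begin{proof}
Consider the pseudometric
$\Delta(j,k)=\min_\pm\sup_{B(0,2)}|\ell_j\pm\ell_k|$ on the units, and put
$Q=300rd/h$. There are fewer than $r^2$ pairs of distinct units, so for some
$\tau\in\{Q^{-1},\dots,Q^{-r^2}\}$ no distance lies in $(\tau,Q\tau]$. Then
$\Delta\le\tau$ is an equivalence relation. Choose a representative $j$ in each
class. Using $\sigma(t)=\sigma(-t)+t$, orient the other members $k$ so that
$|\ell_k-\ell_j|\le\tau$ on $B(0,2)$. Let $f_j$ be the sum of the terms
$a_k\sigma(\ell_k)$ over this class. Since $f-\sum_jf_j$ is affine, it suffices
to bound each $\norm{f_j}_1$.

We first find a ball that meets only the hyperplanes of this class. For $k$
outside the class, write $v_k=\theta v_j+v'$ with $v'\perp v_j$. Then
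\[
  \ell_k(x)=\theta\ell_j(x)+\ell_k(y_j)+\ip{v'}{x-y_j},
  \qquad 1-|\theta|\le\norm{v'}.
\]
As $\norm{x-y_j}\le4$ on $B(0,2)$, it follows that
\[
  Q\tau<\Delta(j,k)\le|\ell_k(y_j)|+8\norm{v'}.
\]
Let $y$ be uniform in a $(d-1)$-dimensional cube in $H_j$ with center $y_j$ and
side $h/\sqrt d$. If $\norm{v'}\le Q\tau/18$, then
$|\ell_k(y)|\ge Q\tau/2>8\tau$. Otherwise, condition on all coordinates of $y$
in the cube except the one in which $v'$ is largest. Then $\ell_k(y)$ is uniform
on an interval of length at least $Q\tau h/(18d)$, so
\[
  \Pr(|\ell_k(y)|\le8\tau)\le\frac{288d}{Qh}<\frac1r.
\]
We can therefore fix $y$ so that $B=B(y,8\tau)$ meets no hyperplane outside the
class. Moreover, $B\subset B(y_j,h)$.

By hypothesis, $\int_B|f_j-\ell|\le D$ for some affine $\ell$. All hyperplanes
of $f_j$ pass within distance $\tau$ of $y$, so Lemma~\ref{lem:ball} applies to
$f_j-\ell$ on $B$. On the smaller ball $B'=B(y-4\tau v_j,\tau)\subset B$ we have
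$f_j=0$, whence $\int_{B'}|\ell|\le D$, and Lemma~\ref{lem:ball} applies to
$\ell$ on $B'$. Together these give $\norm{f_j}_1\le(2/\tau)^{\poly(r,d)}D$.
Since $\log(1/\tau)\le r^2\log Q$, the proof is complete.
\end{proof}

We can now state the estimate that replaces a bound on the weights. Here $\cG$
is defined using the directions of $\cN$.

\begin{proposition}\label{prop:extension}
Let $\cN$ be a depth-2 network of width $r$, and let $0<h\le1$. Let
$\Omega_0,\dots,\Omega_{4r+4}$ be measurable subsets of $B(0,2)$ such that
$\Omega_k+B(0,h)\subset\Omega_{k+1}$ for $k\le4r+3$. Then there are $k\le4r+3$
and $f\in\cG$ such that
\[
  f=\cN\ \text{ on }\Omega_{k+1},
  \qquad
  \norm f_1\le K\int_{\Omega_k}|\cN|\,dx,
\]
where $K=e^{\poly(r,d,1/h)}\ge1$ depends only on $r,d,h$.
\end{proposition}

\begin{proof}
Let $I_k=\{j:H_j\cap\Omega_k\ne\emptyset\}$. Let $V_k\subset\R^{r+1}$ be the
span of the activation patterns
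\[
  \xi(x)=\bigl(1,\mathbf 1_{\{\ell_1(x)>0\}},\dots,
  \mathbf 1_{\{\ell_r(x)>0\}}\bigr),\qquad x\in\Omega_k.
\]
Both $I_k$ and $V_k$ increase with $k$, and $0\le|I_k|+\dim V_k\le2r+1$. There
are $2r+3$ even indices, so for some odd $k$ we have
\[
  I_{k-1}=I_{k+1}=:I,\qquad V_{k-1}=V_{k+1}=:V.
\]
If $V=0$, then $\Omega_{k+1}$ is empty and we take $f=0$. Otherwise put
$D=\int_{\Omega_k}|\cN|$.

Each $H_j$ with $j\in I$ contains the center of a ball of radius $h$ in
$\Omega_k$. The units outside $I$ are affine on every such ball. By
Lemma~\ref{lem:clusters}, there is an affine $\ell$ such that
\[
  f_1=\sum_{j\in I}a_j\sigma(\ell_j)-\ell
  \quad\text{satisfies}\quad\norm{f_1}_1\le e^{\poly(r,d,1/h)}D.
\]
If $I$ is empty, we take $f_1=\ell=0$.

It remains to treat $\cN-f_1$. For $\zeta\in\R^{r+1}$, define the affine function
\[
  \Lambda_\zeta=\zeta_0(\ell_0+\ell)+\sum_{j\notin I}\zeta_ja_j\ell_j,
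\]
where the sum is over $1\le j\le r$. It depends linearly on $\zeta$, and
$(\cN-f_1)(x)=\Lambda_{\xi(x)}(x)$. Choose $y_1,\dots,y_n\in\Omega_{k-1}$ whose
patterns form a basis of $V$. On $B(y_i,h)\subset\Omega_k$ we have
$\cN-f_1=\Lambda_{\xi(y_i)}$, so
\[
  \int_{B(y_i,h)}|\Lambda_{\xi(y_i)}|\le D+(2\pi)^{d/2}e^2\norm{f_1}_1.
\]
Lemma~\ref{lem:ball} now gives
$\norm{\Lambda_{\xi(y_i)}}_1\le e^{\poly(r,d,1/h)}D$.

Apply Cramer's rule to a nonsingular $n\times n$ minor of the basis, whose
determinant is a nonzero integer. This gives linear functionals
$\alpha_1,\dots,\alpha_n$ on $\R^{r+1}$ such that
$\zeta=\sum_i\alpha_i(\zeta)\xi(y_i)$ for $\zeta\in V$, and $|\alpha_i|\le n!$
on $\{0,1\}^{r+1}$. The function
\[
  f(x)=f_1(x)+\sum_{i=1}^n\alpha_i(\xi(x))\,\Lambda_{\xi(y_i)}(x)
\]
belongs to $\cG$ and satisfies the norm bound. It equals $\cN$ on
$\Omega_{k+1}$, because $\xi(x)\in V$ there.
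\end{proof}

\section{The Width Lower Bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We treat the two parts together. Let $S_0$ be the given network or sum of ridge
functions, and define $\cG$ using its directions. In part (ii), set $g_j=0$
outside $[-2,2]$, which does not change the risk. Put
\[
  \eta=\frac{\delta\epsilon}{4d},\qquad h=\frac\eta{4r+4},
\]
and let $K$ be the constant in Proposition~\ref{prop:extension}. Let
\[
  \Gamma=\log\bigl(16Km^2(2\pi)^{d/2}/\epsilon\bigr)\ \text{ in part (i)},
  \qquad
  \Gamma=\log(8rM/\epsilon)\ \text{ in part (ii)}.
\]
Take $s=h^2/(100d\Gamma)$. We can then choose $N=\poly(d,1/h,\Gamma)$ so that
\begin{equation}\label{eq:param}
  2^{-N}e^{4d/s^2}+e^8s^{-d}e^{-h^2/(2s^2)}\le e^{-\Gamma}.
\end{equation}
Let $R$ be as in \eqref{eq:R}. Write $i=(a,b)$, $x_i=p_a+q_b$, and $A_i=A_{ab}$.
We will show that every translate $S$ of $S_0$ satisfies
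\begin{equation}\label{eq:claim}
  L(S):=\E_i\int_{B(x_i,\eta)}(1-A_iS(x))_+\,\varphi_s(x-x_i)\,dx
  \ge1-6\sqrt{R\beta}-\frac{3\epsilon}8.
\end{equation}

\emph{A family of test measures.}
Corollary~\ref{cor:weights} gives $w_i\in[0,1]$ with
\begin{equation}\label{eq:ghost}
  \E_iw_i\ge1-6\sqrt{R\beta},\qquad
  \E_iw_iA_iP(x_i)=0\quad\text{for all }P\in\cP_N.
\end{equation}
For $0\le t\le\eta$, set
\[
  B_i(t)=\bigl\{x:w_ie^{-\norm{x-x_i}^2/(2s^2)}\ge e^{-t^2/(2s^2)}\bigr\}.
\]
This set is empty or is a ball about $x_i$ of radius
$(t^2-2s^2\log(1/w_i))^{1/2}\le t$. In particular,
$B_i(t)+B(0,h)\subset B_i(t+h)$ when $t+h\le\eta$. For such $t$, define a
measure $\nu_t$ on $\R^d\times\{\pm1\}$ by
\[
  \int\Phi(x,y)\,d\nu_t
  =\E_i\int_{B_i(t+h)}\Phi(x,A_i)\,w_i\varphi_s(x-x_i)\,dx.
\]

For $x\notin B_i(t+h)$ we have
\[
  w_ie^{-\norm{x-x_i}^2/(2s^2)}\le e^8e^{-(t+h)^2/(2s^2)}e^{-\norm x^2/2}.
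\]
This is immediate if $\norm x\le4$. If $\norm x>4$, it follows from
$\norm{x-x_i}^2\ge1+\norm x^2/2$ and $t+h\le1$. Consequently, for every
$f\in L^1(\gamma^d)$,
\begin{equation}\label{eq:tail}
  \int_{B_i(t+h)^c}|f(x)|\,w_i\varphi_s(x-x_i)\,dx
  \le e^8s^{-d}e^{-(t+h)^2/(2s^2)}\norm f_1.
\end{equation}
Taking $f=1$ shows that $\nu_t$ has mass at least
$1-6\sqrt{R\beta}-\epsilon/8$.

If $f\in\cG$, then Lemma~\ref{lem:smooth} and \eqref{eq:ghost} give
\[
  |\E_iw_iA_i(f*\varphi_s)(x_i)|\le2^{-N}e^{3d/s^2}\norm f_1.
\]
Combining this with \eqref{eq:tail} and \eqref{eq:param}, we obtain
\begin{equation}\label{eq:corr}
  \Bigl|\int yf(x)\,d\nu_t\Bigr|\le e^{-\Gamma}e^{-t^2/(2s^2)}\norm f_1,
  \qquad f\in\cG.
\end{equation}
Since $w_i\le1$ and $B_i(t+h)\subset B(x_i,\eta)$, we also have
$L(S)\ge\int(1-yS(x))_+\,d\nu_t$. To prove \eqref{eq:claim}, we may therefore
assume that $L(S)\le1$, and it suffices to find $t$ such that
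\begin{equation}\label{eq:goal}
  \int yS(x)\,d\nu_t\le\frac\epsilon4.
\end{equation}

\emph{Choosing the cutoff.}
In part (ii), $\norm S_1\le rM$, so \eqref{eq:corr} gives \eqref{eq:goal} with
$t=0$.

In part (i), apply Proposition~\ref{prop:extension} to $S$ and the sets
$\Omega_k=\bigcup_iB_i(kh)$. Let $k$ and $f$ be as in its conclusion, and take
$t=kh$. By the definition of $B_i(t)$,
\[
  \int|S|\,d\nu_t
  \ge m^{-2}(2\pi)^{-d/2}e^{-t^2/(2s^2)}\int_{\Omega_k}|S|\,dx.
\]
Since $f=S$ on $\Omega_{k+1}$, which carries $\nu_t$, inequality
\eqref{eq:corr} yields
\[
  \Bigl|\int yS\,d\nu_t\Bigr|
  \le e^{-\Gamma}Km^2(2\pi)^{d/2}\int|S|\,d\nu_t
  =\frac\epsilon{16}\int|S|\,d\nu_t.
\]
Moreover, $|S|=yS+2(-yS)_+$, so
\[
  \int|S|\,d\nu_t\le\frac\epsilon{16}\int|S|\,d\nu_t+2L(S).
\]
The integral is finite, and hence it is at most $4$. This proves
\eqref{eq:goal}, and with it \eqref{eq:claim}.

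\emph{Conclusion.}
Let $u$ be uniform in $B(0,\delta-\eta)$. The convolution of its density with
$\varphi_s\mathbf 1_{B(0,\eta)}$ is supported in $B(0,\delta)$, and is at most
$(1-\eta/\delta)^{-d}$ times the density of $\delta U$. Therefore
\[
  1-\epsilon\ge\E(1-YS_0(X))_+
  \ge\Bigl(1-\frac\epsilon4\Bigr)\E_uL\bigl(S_0(\cdot+u)\bigr)
  \ge1-6\sqrt{R\beta}-\frac{5\epsilon}8.
\]
Thus $1/\beta\le256R/\epsilon^2$. By our choice of parameters,
$R=\poly(r,d,1/\delta,1/\epsilon,\log m)$ in part (i), and
$R=\poly(r,d,1/\delta,1/\epsilon,\log M)$ in part (ii). The theorem follows.
\end{proof}

\section{Depth Separation}\label{sec:sep}

To apply Theorem~\ref{thm:general}, we find sumsets on which $F_\lambda$ has
small spectral norm. We then randomize them so that they account for most of the
input distribution. A reduction in this spirit, from worst-case to average-case
inputs, was used for squared error in~\cite{SRV}.

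Let $n\ge2$ be a power of two, let $1\le k\le d-1$, and put
$\alpha=\sqrt{\pi/(n\lambda)}$. Given $z\ne0$ and a linear isometry
$O\colon\R^k\to z^\perp$, consider the grid
\[
  x_{ab}=z+\alpha O(a+b),\qquad a,b\in\{0,\dots,n-1\}^k.
\]
Its phases are
\begin{equation}\label{eq:phase}
  \lambda\norm{x_{ab}}^2=\lambda\norm z^2+\frac\pi n\norm{a+b}^2.
\end{equation}

\begin{lemma}\label{lem:grid}
If $\lambda\norm z^2\notin(\pi/n)\Z$, then the matrix $A_{ab}=F_\lambda(x_{ab})$,
of order $m=n^k$, satisfies $\norm A\le n^{-(k-1)/2}m$.
\end{lemma}

\begin{proof}
The function $\chi(l)=\sign\sin(\lambda\norm z^2+\pi l/n)$ on $\Z$ satisfies
$\chi(l+n)=-\chi(l)$. Hence $\chi(l)=\sum_jc_je^{\pi\mathrm ijl/n}$, where $j$
runs over the odd integers in $(0,2n)$. By Parseval's identity and
Cauchy--Schwarz, $\sum_j|c_j|\le\sqrt n$.

Up to unimodular factors in its rows and columns, the matrix
$(e^{\pi\mathrm ij\norm{a+b}^2/n})_{a,b}$ equals
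$(e^{2\pi\mathrm ij\ip ab/n})_{a,b}$. Since $j$ is invertible modulo $n$, the
latter has orthogonal rows and norm $\sqrt m$. By \eqref{eq:phase},
$\norm A\le\sqrt{nm}$.
\end{proof}

We attach a \emph{random grid} to each $y\ne0$ as follows. Choose $\omega$
uniformly in $[0,\alpha^2]$, set $z=(\norm y^2+\omega)^{1/2}y/\norm y$, and
choose $O$ uniformly. Call the grid \emph{good} if $\lambda\norm z^2$ is at
distance at least $\pi/(2nd)$ from $(\pi/n)\Z$. For each $y$, this has
probability $1-1/d$. By \eqref{eq:phase}, all phases of a good grid are at least
that far from $\pi\Z$.

For fixed $a,b,\omega$, the random map $y\mapsto x_{ab}$ commutes with
rotations in distribution, and it increases the squared norm by
$\Delta=\omega+\alpha^2\norm{a+b}^2$. In polar coordinates, it follows that this
map sends Lebesgue measure to the measure with density
\begin{equation}\label{eq:jac}
  \mathbf 1_{\{\norm x^2>\Delta\}}
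  \Bigl(1-\frac\Delta{\norm x^2}\Bigr)^{(d-2)/2}\le1.
\end{equation}

We use log-concavity only through the next lemma.

\begin{lemma}\label{lem:logconcave}
Let $d$ be sufficiently large, let $X$ be isotropic and log-concave, and let
$s=\epsilon/(2d^2)$ with $0<\epsilon\le1$. The density of $X$ is at least
$1-\epsilon$ times the density of $Z=(1-s)X+sU/9$.
\end{lemma}

\begin{proof}
By \cite[Theorem~5.14]{LV}, the density $p$ of $X$ satisfies $p\ge2^{-8d}$ on
$B(0,1/9)$ and $p\le2^{8d}d^{d/2}$ everywhere. For large $d$, the ratio of these
bounds is at most $e^{d^2}$. Thus, for $\norm u\le1/9$,
\[
  p((1-s)x+su)\ge p(x)^{1-s}p(u)^s\ge e^{-sd^2}p(x).
\]
The density of $Z$ is therefore at most $(1-s)^{-d}e^{sd^2}p$. Finally,
$(1-s)^de^{-sd^2}\ge1-\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
\textup{(i) and (ii).} We first reduce (i) to the hinge loss. If $\phi(0)=0$,
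there is nothing to prove. Otherwise, a supporting line at the origin gives
$\phi(t)\ge\phi(0)(1-\theta t)_+$ for some $\theta\in\R$, and $\theta\cN$ is
again a network of the same width.

Let $S$ be as in (i) or (ii), and put $\rho=1/(18d^3)$. We claim that, for
$\norm{y_0}\le d$, the hinge risk of $S$ under the uniform distribution on
$B(y_0,\rho)$ is at least $(1-1/d)^3$.

Let $y$ be uniform in $B(y_0,(1-d^{-2})\rho)$. Form its random grid with
$d\le n<2d$ and $k=d-1$, and set $\delta=d^{-17}$. For large $d$,
\[
  \norm{x_{ab}+\delta U-y}\le\alpha(1+2n\sqrt d)+\delta
  \le6d^{-11/2}\le\rho/d^2.
\]
Together with \eqref{eq:jac}, this shows that the density of $x_{ab}+\delta U$
is at most $(1-d^{-2})^{-d}\le(1-1/d)^{-1}$ times the uniform density on
$B(y_0,\rho)$.

Condition on a good grid. Adding $\delta U$ changes each phase by at most
$5d\lambda\delta<\pi/(2nd)$, so $F(x_{ab}+\delta U)=F(x_{ab})$. Apply
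Theorem~\ref{thm:general} to $S(z+\cdot)$ with $p_a=\alpha Oa$, $q_b=\alpha Ob$,
and $\epsilon=1/d$. By Lemma~\ref{lem:grid}, we may take $\beta=d^{-(d-2)/2}$,
and $\log m\le d\log(2d)$. In case (ii) we may take $M=\exp(5d^2+d^{cd})$,
because $\int_{-3d}^{3d}|g_j|\le e^{5d^2}\norm{g_j}_{L^2(\gamma)}$. For $c$
sufficiently small and $d$ sufficiently large, the conditional hinge risk
therefore exceeds $1-1/d$. Since the grid is good with probability $1-1/d$, the
claim follows.

Now apply Lemma~\ref{lem:logconcave} with $\epsilon=1/d$. Given $X$, the vector
$Z$ is uniform in a ball of radius $\rho$. By Markov's inequality, the center of
this ball has norm at most $d$ with probability at least $1-1/d$. Hence the
hinge risk of $S$ on $(X,F(X))$ is at least $(1-1/d)^5\ge1-5/d$.

\medskip
\textup{(iii)} We use the standard construction for radial
functions~\cite{ES,Dan,BGO}. Put $T=3d/\epsilon$ and
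$\mathcal Z=(\pi/\lambda)\Z\cap[-1,T+1]$, and let $0<\eta<1/\lambda$.
Interpolating $x_i^2$ piecewise linearly in each coordinate gives a
one-hidden-layer network $Q$ such that $|Q(x)-\norm x^2|\le\eta$ for
$\norm x^2\le T$. Let $G\colon\R\to[-1,1]$ be continuous and piecewise linear,
with $O(|\mathcal Z|)$ pieces and slopes $O(1/\eta)$, such that
$G(t)=\sign\sin(\lambda t)$ whenever $t\in[-\eta,T+\eta]$ is at distance at
least $\eta$ from $\mathcal Z$.

Then $\cN=G\circ Q$ is a depth-3 network whose width and parameters are
$\poly(d,1/\epsilon,1/\eta)$. It equals $F$ unless $\norm x^2>T$, or
$\norm x^2$ is within $2\eta$ of $\mathcal Z$. The first event has probability
at most $\epsilon/3$.

For the second event, apply Lemma~\ref{lem:logconcave} with $\epsilon/3$ in
place of $\epsilon$. Then $Z$ is a mixture of uniform distributions on balls of
radius $\rho'=\epsilon/(54d^2)$. Every line meets
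$\{x:|\norm x^2-t|\le2\eta\}$ in a set of length at most $4\sqrt\eta$. The ratio
of the volumes of the unit balls of $\R^{d-1}$ and $\R^d$ is at most $\sqrt d$.
The second event therefore has probability at most
\[
  \frac\epsilon3+\frac{4|\mathcal Z|\sqrt{\eta d}}{\rho'}.
\]
Choosing $1/\eta$ to be a sufficiently large polynomial in $d/\epsilon$
completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shells}]
The construction above, with $\lambda=2\pi d$, $T=1$, and $\eta=1/(100d)$, gives
the depth-3 network.

For the lower bound, take a grid with $n=2$, $k=d-1$, and
$\lambda\norm z^2=\pi/4$. By \eqref{eq:phase}, its points satisfy
\[
  \norm{x_{ab}}^2\le1-\frac7{8d},\qquad
  |\sin(\lambda\norm{x_{ab}}^2)|=\frac1{\sqrt2}.
\]
With $\delta=1/(100d)$, each ball $B(x_{ab},\delta)$ therefore lies in $E_+$ or
in $E_-$, according to the label of its center. These sets are compact, so a
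large multiple of a separating network has hinge risk zero on them.
Theorem~\ref{thm:general}(i) and Lemma~\ref{lem:grid} now give width
$2^{\Omega(d)}$.
\end{proof}

\begin{remark}\label{rem:bgo}
Let $X\sim\gamma^d$ and $\lambda=4\pi\sqrt d$, so that $F_\lambda$ is the sign
of the target in~\cite{BGO}. For each fixed $\epsilon>0$ and all large $d$,
hinge risk at most $1-\epsilon$ requires depth-2 width $2^{c(\epsilon)d}$, where
$c(\epsilon)>0$.

To see this, fix $T>0$ and $0<\kappa<1$. Use random grids with $n=2$ and
$k=\lfloor\kappa d\rfloor$, based at $y\sim\gamma^d$. Discard the event
$\norm y^2>d+T\sqrt d$, which has probability at most $2/T^2$. For large $d$ we
have $\Delta\le\kappa\sqrt d$. By \eqref{eq:jac}, the remaining part of the law
of $x_{ab}$ has density relative to $\gamma^d$ at most
\[
  \exp\Bigl(\frac\Delta2\Bigl(1-\frac{d-2}{\norm x^2}\Bigr)\Bigr)
  \le e^{\kappa(T+3)}
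\]
on its support. Adding $d^{-17}U$ multiplies this bound by $1+o(1)$ and
preserves the labels of good grids. After translating and dilating each grid
into the unit ball, Theorem~\ref{thm:general}(i) shows that networks of width at
most $2^{c'\kappa d}$ have hinge risk at least
$(1-o(1))e^{-\kappa(T+3)}(1-2/T^2)$, for a universal $c'>0$. It remains to take
$T$ large and then $\kappa$ small.
\end{remark}

\end{document}
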